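\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}
\title[Sparse optimal control in rough media]{A second-order method of nearly linear complexity for sparse optimal control in rough, time-dependent media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49M15, 49M41, 65K05, 65Y20, 90C51}

\begin{abstract}
We prove that discretized optimal control problems with an $L^1$ cost and bound constraints, governed by an elliptic or a parabolic equation in dimension $d\ge2$, can be solved to high accuracy in nearly linear time. No regularity is assumed: the domain is arbitrary, and the uniformly elliptic coefficient may be merely measurable in space and time. The bound is global and independent of the sparsity parameter, the control bounds and the Tikhonov parameter, which may vanish. The main tool is a randomized method that maintains the solution of a diagonally enriched Newton system while its entries are renewed one at a time. It solves in nearly linear time problems whose nonsmooth terms are arranged along a shallow tree, provided the remaining sparse quadratic coupling has nearly linear trace. This coupling may be ill-conditioned and need not have small separators. The control problem reduces to logarithmically many such problems.
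\end{abstract}
\maketitle

\section{Introduction}

An $L^1$ cost in an optimal control problem produces controls with small support and so indicates where actuators should be placed \cite{stadler,chw,ck}. Discretization gives a large $\ell_1$--problem with a dense Hessian. For first-order methods \cite{fista,sst}, the worst-case iteration bounds grow like a power of the inverse accuracy or of the condition number. The latter is polynomially large in the number of unknowns when the Tikhonov parameter $\alpha$ is small.

Second-order methods behave much better in practice. Semismooth Newton methods are mesh independent near the solution, for fixed $\alpha>0$ \cite{hu}, and preconditioners have been designed for their linear systems \cite{ds,pss}. De los Reyes, Loayza and Merino \cite{dlm} add to the Hessian a diagonal matrix that represents the curvature of the $\ell_1$--norm, and they observe small iteration counts over a range of parameters. They identify the enriched linear system as the expensive step, and they name the cost of time-dependent problems as a main concern.

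We address the question behind that concern: does the whole sparse control problem cost substantially more than one solution of the state equation? We prove that, up to logarithms, it does not. With $N$ the size of the space--time mesh, the discrete optimal control can be computed to accuracy $\varepsilon$ in
\[
N\,\bigl(\log (N(1+\sigma)/\varepsilon)\bigr)^{O(1)}
\]
expected operations (Theorem \ref{T:main}). Here $\sigma$ is the inverse parabolic mesh ratio, and $\sigma=0$ in the elliptic case. We need neither strict complementarity, nor a good starting point, nor a relation between $\alpha$ and the mesh size. We also need no elliptic or parabolic regularity. To our knowledge, no bound of this kind has been published.

Rough coefficients are an obstacle for the following reason. The natural norm of the adjoint state $p$ is $\norm{Bp}$, with $B$ the adjoint differential operator. Multilevel treatments of pointwise nonsmooth terms multiply by cut-off functions, and for rough coefficients this operation is not stable in that norm. We accept the instability and show that it is small \emph{in trace}. Our second result, Theorem \ref{T:tree}, is an algorithm for which a trace bound suffices. It is stated without reference to differential equations.

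The closest complexity results come from theoretical computer science. Dong, Lee and Ye \cite{dly} solve programs of polylogarithmic treewidth in nearly linear time. For linear programs with the separators of a mesh, the bounds of \cite{dglsy} are $N^{3/2}$, $N^{11/6}$ and $N^2$ in two, three and four dimensions, up to logarithms. Chen, Peng and Wang \cite{cpw} treat sign constraints in nearly linear time when the Hessian is a graph Laplacian. Our Hessian $B^\top B$ is of fourth order and has no such structure. For fourth-order obstacle problems, Park \cite{park} proved scalability of a two-level method.

Several of our ingredients are borrowed. Partial updating goes back to Karmarkar \cite{kar}, and implicit iterates on an elimination tree, with dyadic time windows, are used in \cite{dly,dglsy}. Our random steps are dual coordinate steps \cite{sz}, and the role of the trace resembles that of the total stretch in \cite{kosz}. The greedy repair rule is related to the zeroing game of \cite{dietz}. Section \ref{s:multi} draws on multilevel frames \cite{bpx}, localized operator-adapted bases \cite{mp,owhadi}, partitions of unity \cite{mb} and fictitious spaces \cite{nep}.

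The paper is organized as follows. Section \ref{s:method} presents the method for tree problems, and Section \ref{s:conv} analyzes it. Section \ref{s:multi} builds a tree for the adjoint equation. Section \ref{s:control} combines the two.

\subsection{Problem formulation}
Fix $d\ge2$ and $K\ge1$. Let $n_x$ be a power of two, $n_t\ge1$, $\sigma\ge0$ and $N=n_x^dn_t$. Every spatial unknown $i$ has a site $\pi(i)\in\{0,\dots,n_x-1\}^d$. The state operator is
\[
(\cL y)_k=\sigma(y_k-y_{k-1})+L_ky_k,\qquad k=1,\dots,n_t,\quad y_0=0 .
\]
The elliptic case is $\sigma=0$, $n_t=1$. With $i$ now running over all space--time unknowns, we consider
\begin{equation}\label{eq:P}\tag{\bf P}
\min_{u^a\le u\le u^b}\ \varphi(u):=\frac12\norm{\cL^{-1}u-y_d}^2+\sum_i\Bigl(\frac{\alpha_i}2u_i^2+\beta_i|u_i|\Bigr),
\end{equation}
where $\alpha_i,\beta_i\ge0$ and $-\infty\le u^a_i\le0\le u^b_i\le\infty$ are arbitrary. Setting $u_i^a=u_i^b=0$ confines the control to any prescribed region. Norms are Euclidean unless indicated.

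\begin{assumption}\label{H:pde} The following objects are given.
\begin{enumerate}[(i)]
\item Symmetric matrices $L_1,\dots,L_{n_t}$ whose entries are at most $K$ in modulus and vanish when $|\pi(i)-\pi(i')|_\infty>K$. Each site carries at most $K$ spatial unknowns.
\item A matrix $L_0=EGE\succeq(Kn_x^2)^{-1}I$ with $K^{-1}L_0\preceq L_k\preceq KL_0$. Here $E$ is positive diagonal, and $G$ is symmetric diagonally dominant with at most $K$ nonzeros per row.
\item For each power of two $\ell\le n_x$, an orthonormal family $\mathcal X_\ell$ of spatial vectors, each supported in a dyadic cube of side $\ell$, at most $K$ per cube, with
$\operatorname{dist}(v,\operatorname{span}\mathcal X_\ell)^2\le K\ell^2\,v^\top L_0v$ for all $v$. The family $\mathcal X_1$ is the canonical basis.
\end{enumerate}
\end{assumption}

The assumption covers the usual discretizations of $\partial_ty-\nu\operatorname{div}(a\nabla y)=u$ and of its stationary version, with homogeneous Dirichlet conditions on $\Omega\subset(0,1)^d$. Here $a(x,t)$ is any measurable symmetric matrix with $I\preceq a\preceq K'I$.
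\begin{itemize}
\item Take linear elements on a quasi-uniform mesh of size $h$ of an arbitrary polytope, with stiffness matrices $A_k$ for $a$, lumped mass matrix $W$ and implicit Euler step $\tau$. Multiply $y$ by $W^{1/2}$ and $u$ by $h^2W^{1/2}/\nu$. Then $L_k=h^2W^{-1/2}A_kW^{-1/2}$ and $\sigma=h^2/(\nu\tau)$. The site of a node $x$ is $\lfloor x/h\rfloor$, and $1/h\le n_x<2/h$. For (ii), let $G$ be the Dirichlet graph Laplacian of the mesh, put $E=h^{d/2}W^{-1/2}$, and use Friedrichs' inequality. For (iii), restrict $W^{1/2}\mathbf 1$ to each cube and normalize. The estimate is Poincar\'e's inequality for the zero extension on the cube enlarged by $h$. Thus $K$ does not depend on $\Omega$, $h$, $\tau$ or $\nu$.
\item The $(2d+1)$--point scheme on any subset of the grid, with edge coefficients in $[1,K']$, is treated in the same way with $W=h^dI$. This includes the test problem of \cite{dlm}.
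\end{itemize}

Under Assumption \ref{H:pde}, $\cL$ is invertible and \eqref{eq:P} has a unique solution $\bar u$. We count operations on real numbers, including square roots, logarithms and random choices. The letter $C$ denotes constants that depend at most on $d$ and $K$. In Sections \ref{s:method} and \ref{s:conv} they are absolute.

\section{The lazy enriched second-order method (LESOM)}\label{s:method}

The method applies to problems of the form
\begin{equation}\label{eq:T}\tag{\bf T}
\min_c\ F(c):=\frac12\norm c^2+f^\top c+\frac12\norm{Zc}^2+\sum_l\max_{0\le\zeta\le1}\Bigl\{(a_l^\top c+b_l)\zeta-\frac{\gamma_l}2\zeta^2\Bigr\},
\end{equation}
with $\gamma_l\ge0$. Each \emph{term} $l$ is a hinge function or a one-sided Huber function.

\begin{assumption}\label{H:tree}
The variables and the terms are the nodes of a given rooted tree. The terms are leaves, and $a_l$ is supported on the ancestors of $l$. The depth, the number of children of a node and the number of nonzeros in a row of $Z$ are at most $D$. The number of nodes, the number of rows of $Z$ and $\operatorname{tr}(Z^\top Z)$ are at most $n$, and $D\le n$.
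\end{assumption}

The rows of $Z$ need not respect the tree, and $\norm Z^2$ may be of order $n$. Replace each row $z\ne0$ by $k=\lceil\norm z^2\rceil$ rows $z/\sqrt k$, double $n$, and add zero rows. We may then assume that $Z$ has exactly $n$ rows $z_i$, that $\norm{z_i}\le1$, and that there are at most $n/2$ terms.

Let $0<\varepsilon<1$, and let $\Theta\ge2$ bound $n$, $1/\varepsilon$ and the moduli of all data. With $C_0$ a sufficiently large integer, put
\[
\Lambda=C_0\lceil\log_2\Theta\rceil,\qquad\delta=\Lambda^{-5},\qquad T=n\Lambda^2 .
\]
The constants $C$ below do not depend on $C_0$.

Let $A$ have rows $a_l$. To multipliers $\lambda$ and $\zeta$ we associate
\[
c=-f-Z^\top\lambda-A^\top\zeta,\qquad
\Psi(\lambda,\zeta)=\frac12\norm c^2+\frac12\norm\lambda^2+\sum_l\Bigl(\frac{\gamma_l}2\zeta_l^2-b_l\zeta_l\Bigr),
\]
and the residual $r=\nabla_\lambda\Psi=\lambda-Zc$. Weak duality gives $\Psi\ge\Psi_*:=-\min F$ whenever $0\le\zeta\le1$. Each term has two indices $j=l\pm$, with slacks $x_{l+}=\zeta_l$ and $x_{l-}=1-\zeta_l$. We require multipliers $s_j$ such that
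\begin{equation}\label{eq:stat}
s_{l+}-s_{l-}=\partial_{\zeta_l}\Psi=\gamma_l\zeta_l-b_l-a_l^\top c .
\end{equation}
If $x,s\ge0$, then
\begin{equation}\label{eq:gap}
\bigl(F(c)-\min F\bigr)+(\Psi-\Psi_*)\le\tfrac12\norm r^2+x^\top s .
\end{equation}
Indeed, $F(c)+\Psi$ equals $\frac12\norm r^2$ plus the amounts by which the $\zeta_l$ miss the maxima in \eqref{eq:T}. By concavity each amount is at most $s_{l+}x_{l+}+s_{l-}x_{l-}$.

For a parameter $\mu>0$, we replace the centering condition $x_js_j=\mu$ by its linearization at a positive \emph{anchor} $(\bar x_j,\bar s_j)$:
\begin{equation}\label{eq:lin}
\frac{x_j}{\bar x_j}+\frac{s_j}{\bar s_j}=2,\qquad\text{where}\quad\mu\le\bar x_j\bar s_j\le(1+\delta^2)\mu .
\end{equation}
Equations \eqref{eq:stat} and \eqref{eq:lin} amount to the enriched system
\begin{equation}\label{eq:enriched}
\zeta=\Gamma(Ac+\tilde b),\qquad(I+A^\top\Gamma A)\,c=-f-Z^\top\lambda-A^\top\Gamma\tilde b .
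\end{equation}
Here $\Gamma$ is diagonal, $\Gamma_{ll}^{-1}=\gamma_l+\bar s_{l+}/\bar x_{l+}+\bar s_{l-}/\bar x_{l-}$, and $\tilde b_l$ depends only on $b_l$ and the anchors of $l$. As in \cite{dlm}, $\Gamma$ carries the curvature of the nonsmooth terms.

A \emph{state} consists of $\lambda$, the anchors and the exact solution of \eqref{eq:enriched}. The \emph{drift} of $j$ is $|\log(x_j/\bar x_j)|$. A state is \emph{regular} if $x>0$ and all drifts are at most $3\delta$. In that case, with $e_j=x_j/\bar x_j-1$,
\begin{equation}\label{eq:prod}
0<x_j<1,\qquad x_js_j=\bar x_j\bar s_j(1-e_j^2)=\mu(1+O(\delta^2)).
\end{equation}
A \emph{step} is either a \emph{renewal} $(\bar x_j,\bar s_j)\gets(x_j,\mu/x_j)$ of one anchor, or a change of one $\lambda_i$ by at most $\delta^2\sqrt\mu$. Time is measured in steps.

A step changes the whole solution, so the solution is stored implicitly. Call the values of the proper ancestors of a node $v$ its \emph{interface}. The matrix in \eqref{eq:enriched} couples only ancestors with descendants. Hence the solution in the subtree of $v$ is an affine function of the interface. This function depends only on the \emph{data of the subtree}, that is, its anchors and its entries of $Z^\top\lambda$. At $v$ we store:
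\begin{itemize}
\item the Schur complement and the reduced right-hand side of the subtree;
\item the affine function giving the value of $v$;
\item the quadratic form that maps a change of the interface to $\sum_j(\Delta x_j/\bar x_j)^2$, summed over the subtree.
\end{itemize}
These are obtained from the children in $O(D^3)$ operations. A step alters them along at most $D$ root paths. Any $c_v$, $x_j$ or $r_i$ can be evaluated exactly in $CD^C$ operations.

To monitor the drifts, we \emph{refresh} the root after every step. Refreshing a node means recording its current interface and examining its children. A child is refreshed in turn if the step changed the data of its subtree, in which case the refresh is \emph{forced}. It is also refreshed if its quadratic form, applied to the difference between its current and recorded interfaces, exceeds $(\delta^2/D)^2$. The \emph{estimated drift} of $j$ is its drift at the last refresh of its leaf. Estimates are kept in a heap.

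Along the path from a leaf to the root, the times of last refresh increase up to the present. Between consecutive ones, $x_j/\bar x_j$ changes by at most $\delta^2/D$. Therefore, as long as all states are regular,
\begin{equation}\label{eq:est}
\text{estimated and true drifts differ by at most }2\delta^2 .
\end{equation}
The procedure \textsc{Repair} renews the anchor with the largest estimated drift, repeatedly, until all estimates are at most $\delta$.

We start from $\lambda=0$ and $\zeta_l=\frac12$. With $g=\nabla_\zeta\Psi$, we set
\begin{equation}\label{eq:init}
\mu=1+\norm r^2+\delta^{-2}\norm g_\infty,\qquad\bar x_{l\pm}=\tfrac12,\qquad\bar s_{l\pm}=(2+\delta^2)\mu\pm\tfrac12g_l .
\end{equation}
This is a state with zero drifts. In Algorithm \ref{A:lesom}, one pass through the loop is a \emph{phase}, and $C_1$ is a constant fixed in the proof of Theorem \ref{T:tree}.

\begin{algorithm}[ht]
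\caption{Lazy Enriched Second Order Method ({\bf LESOM})}\label{A:lesom}
\begin{algorithmic}[1]
\State Initialize by \eqref{eq:init}.
\Loop
\State Save the state and refresh all nodes. Draw $b^*$ uniformly from $\{1,\dots,T\}$.
\State \emph{Block $0$:} renew each anchor once, calling \textsc{Repair} after each renewal.
\For{$b=1,\dots,b^*-1$}
\State \emph{Block $b$:} draw $i_b$ uniformly from $\{1,\dots,n\}$ and evaluate $\rho_b=r_{i_b}$.
\State Subtract $\rho_b/2$ from $\lambda_{i_b}$ in $\lceil|\rho_b|/(\delta^2\sqrt\mu)\rceil$ equal steps, calling \textsc{Repair} after each.
\EndFor
\State If $\norm r^2>n\mu$, or as soon as the phase has used $n(D\Lambda)^{C_1}$ operations, restore the saved state and repeat the phase.
\State If $2n\mu\le\varepsilon$, return $c$. Otherwise set $\mu\gets\mu/(1+\delta^2)$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{s:conv}

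We study one phase, assuming that at its beginning
\begin{equation}\label{eq:start}
\text{\eqref{eq:lin} holds},\qquad\text{all drifts are at most }\delta+2\delta^2,\qquad\norm r^2\le2n\mu .
\end{equation}
The symbol $\Delta$ denotes the difference between a primed and an unprimed state.

\begin{lemma}\label{l:step}
A step from a regular state keeps $x$ positive and changes each $\log x_j$ by at most $C\delta^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:stat} and $A^\top\Delta\zeta=-\Delta c-Z^\top\Delta\lambda$,
\[
\Delta x^\top\Delta s\ge\norm{\Delta c}^2+\Delta\lambda^\top Z\Delta c\ge-\tfrac14\norm{\Delta\lambda}^2\ge-\tfrac14\delta^4\mu,
\]
since at most one $\lambda_i$ changes and $\norm{z_i}\le1$. In terms of the new anchors, $\Delta x_j/\bar x_j+\Delta s_j/\bar s_j$ vanishes except at a renewed index. There it equals $1-x_js_j/\mu=O(\delta^2)$. Multiply by $\bar s_j\Delta x_j$ and sum. The vector $w=(\Delta x_j/\bar x_j)_j$ then satisfies $\norm w^2\le C\delta^2\norm w+\delta^4/4$, so $\norm w\le C\delta^2$.
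\end{proof}

The \emph{energy} of a state is
\[
V=\Psi+\sum_jQ_j,\qquad Q_j=-\mu\log\bar x_j+\bar x_j\bar s_j\bigl(\tfrac12e_j^2-e_j\bigr).
\]
In a regular state, Taylor's formula gives
\begin{equation}\label{eq:Q}
Q_j=-\mu\log x_j+O(\mu\delta^3).
\end{equation}
For two states put $d_j=\min\{1,|\Delta\log x_j|\}$.

\begin{lemma}\label{l:two}
If two regular states differ in at most $k$ anchors, then
\begin{equation}\label{eq:two}
V'\ge V+r^\top\Delta\lambda+\tfrac12\norm{\Delta\lambda}^2+\tfrac12\norm{\Delta c}^2+\frac\mu4\sum_jd_j^2-C\mu\delta^3k .
\end{equation}
If, moreover, $\Delta\lambda$ has at most one nonzero entry, then
\begin{align}
\mu\sum_jd_j^2&\le\norm{\Delta\lambda}^2+C\mu\delta^3k,\label{eq:short}\\
V'&\le V+r^\top\Delta\lambda+\norm{\Delta\lambda}^2+C\mu\delta^3k.\label{eq:descent}
\end{align}
\end{lemma}
\begin{proof}
As $\Psi$ is quadratic, \eqref{eq:stat} gives
\[
\Delta\Psi\ge r^\top\Delta\lambda+s^\top\Delta x+\tfrac12\norm{\Delta\lambda}^2+\tfrac12\norm{\Delta c}^2 .
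\]
It remains to bound $\Delta Q_j+s_j\Delta x_j$ from below. If the anchors of $j$ agree, this equals $\frac12\bar x_j\bar s_j(\Delta e_j)^2\ge\mu d_j^2/4$. Otherwise let $\varrho=x_j'/x_j$ and $h=\varrho-1-\log\varrho$. By \eqref{eq:prod} and \eqref{eq:Q},
\[
\Delta Q_j+s_j\Delta x_j\ge\mu\bigl(h-C\delta^2|\varrho-1|-C\delta^3\bigr).
\]
We have $|\varrho-1|\le C(h+\sqrt h)$ and $h\ge d_j^2/3$. The right-hand side is thus at least $\mu(\frac34h-C\delta^3)\ge\mu(d_j^2/4-C\delta^3)$. This proves \eqref{eq:two}.

Now $r'^\top\Delta\lambda=r^\top\Delta\lambda+\norm{\Delta\lambda}^2-\Delta\lambda^\top Z\Delta c$, and for a single nonzero entry $|\Delta\lambda^\top Z\Delta c|\le\norm{\Delta\lambda}\norm{\Delta c}$. Inequality \eqref{eq:two} with the states exchanged then gives \eqref{eq:descent}. The sum of the two versions gives \eqref{eq:short}.
\end{proof}

For a time interval $I$, let $d_j(I)$ refer to its end states. This quantity is subadditive. Suppose that every interval under consideration is a union of at most $C\Lambda$ nonoverlapping members of a family $\mathcal I$, as holds for dyadic intervals within $2^\Lambda$ steps. By the Cauchy--Schwarz inequality, nonoverlapping intervals $I_1,I_2,\dots$ then satisfy
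\begin{equation}\label{eq:chain}
\sum_md_j(I_m)^2\le C\Lambda\sum_{I\in\mathcal I}d_j(I)^2\qquad\text{for every }j .
\end{equation}

One step can trigger many repairs, each of which moves all the other slacks. The next result shows that such cascades preserve regularity.

\begin{proposition}\label{p:drift}
During the first $2^\Lambda$ steps of the phase, all drifts are at most $2\delta$.
\end{proposition}
\begin{proof}
Suppose that $t\le2^\Lambda$ is the first time at which a drift exceeds $2\delta$. By Lemma \ref{l:step}, all states up to time $t$ are regular. Let $\eta=\delta/(2\Lambda)$. For $0\le p\le\Lambda+1$, let $t_p$ be the last time before $t$ at which all drifts are at most $2\delta-p\eta$, and put $W_p=t-t_p\ge1$. A step outside \textsc{Repair} starts with drifts at most $\delta+2\delta^2$ and ends with drifts at most $\delta+C\delta^2<2\delta-p\eta$. So all steps between $t_p$ and $t$ are repairs.

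Fix $p\le\Lambda$. For each time $u\in(t_p,t]$, let $j$ be the index selected by \textsc{Repair} at that time. By \eqref{eq:est}, its drift exceeds $2\delta-p\eta-\eta/2$. If its anchor was taken from the state at a time $u'\ge t_{p+1}$, then $d_j([u',u])$ equals this drift. Otherwise put $u'=t_{p+1}$, when its drift was at most $2\delta-(p+1)\eta$. In both cases $d_j([u',u])\ge\eta/2$. Intervals belonging to the same $j$ do not overlap.

Apply \eqref{eq:chain} with the dyadic intervals of $[t_{p+1},t]$, and use \eqref{eq:short} with $\Delta\lambda=0$ on each of their at most $\Lambda+1$ scales. We obtain
\[
W_p\,\eta^2/4\le C\Lambda^2\delta^3\,W_{p+1}.
\]
Since $\delta=\Lambda^{-5}$ and $C_0$ is large, $W_{p+1}\ge2W_p$. Hence $t\ge W_{\Lambda+1}\ge2^{\Lambda+1}$, a contradiction.
\end{proof}

For the counting argument, imagine that the phase ignores $b^*$ and its budget. It runs through blocks $0,\dots,T$ and is cut off only after $2^\Lambda$ steps. Let $r^b$ be the residual at the start of block $b\ge1$. Set $r^b=0$ and $\rho_b=0$ if that block is not reached, and set $\rho_0=0$.

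\begin{proposition}\label{p:count}
This run takes at most $n(D\Lambda)^C$ operations in expectation, and
\[
\frac1T\sum_{b=1}^T\E\norm{r^b}^2\le\frac{n\mu}{10}.
\]
\end{proposition}
\begin{proof}
Let $k$ be the number of renewals and $R=\sum_b\rho_b^2$. Since $i_b$ is independent of $r^b$,
\begin{equation}\label{eq:ER}
\E R=\frac1n\sum_{b=1}^T\E\norm{r^b}^2 .
\end{equation}

\emph{Energy.} At the start, \eqref{eq:gap} and \eqref{eq:start} give $\Psi\le\Psi_*+Cn\mu$. We have $\Psi_*\le\frac12\norm f^2$ and $|\log\mu|\le C\Lambda$, so $\norm c\le e^{C\Lambda}$. One slack of each term is at least $\frac12$, so one of its multipliers is at most $3\mu$. By \eqref{eq:stat} the other is at most $e^{C\Lambda}$. Thus $x_j\ge e^{-C\Lambda}$ by \eqref{eq:prod}, and initially $V\le\Psi_*+Cn\mu\Lambda$. At all times $V\ge\Psi-n\mu\ge\Psi_*-n\mu$, by \eqref{eq:Q}.

By \eqref{eq:descent}, a completed block $b$ with $k_b$ renewals satisfies
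\begin{equation}\label{eq:block}
\Delta V\le-\tfrac14\rho_b^2+C\mu\delta^3k_b .
\end{equation}
At the start of an unfinished block, $\rho_b^2\le4(\Psi-\Psi_*)$. Indeed, subtracting $\rho_b/2$ from $\lambda_{i_b}$ with $\zeta$ fixed lowers $\Psi$ by at least $\rho_b^2/4$. Summing, we get
\begin{equation}\label{eq:R}
R\le C\mu\,(n\Lambda+\delta^3k).
\end{equation}

\emph{Variation.} Let $\mathcal I$ contain intervals of two kinds. The first kind are the dyadic intervals of steps inside one block. The second kind consist of $2^p$ consecutive completed blocks, starting with a block $b\ge1$ such that $b\equiv\omega\pmod{2^p}$. Here $0\le p\le\Lambda$, and $\omega$ is uniform modulo $2^\Lambda$ and independent of the run. Every time interval is a union of at most $C\Lambda$ nonoverlapping members of $\mathcal I$. Put
\[
\cV=\sum_{I\in\mathcal I}\sum_jd_j(I)^2 .
\]
By \eqref{eq:short}, intervals of the first kind contribute at most $C\Lambda(R+\mu\delta^3k)$ to $\mu\cV$. Let $I$ be of the second kind, with first block $b$ and $k_I$ renewals. By \eqref{eq:two} and \eqref{eq:block},
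\[
\frac\mu4\sum_jd_j(I)^2\le-(r^b)^\top\Delta\lambda+C\mu\delta^3k_I
\le\frac14\sum_{b'=b}^{b+2^p-1}\bigl((r^b_{i_{b'}})^2+\rho_{b'}^2\bigr)+C\mu\delta^3k_I .
\]
Think of all indices $i_1,\dots,i_T$ as drawn in advance. Those with $b'\ge b$ are independent of $r^b$, so the terms $(r^b_{i_{b'}})^2$ have total expectation $2^p\E\norm{r^b}^2/n$. The congruence $b\equiv\omega$ has probability $2^{-p}$. As the terms are nonnegative, we may drop the condition that the blocks are completed. By \eqref{eq:ER}, they then sum to at most $\E R$ in expectation for each $p$. With \eqref{eq:R}, this yields
\begin{equation}\label{eq:V}
\E\cV\le C\Lambda\,(n\Lambda+\delta^3\E k).
\end{equation}

\emph{Counting.} Apart from the first renewal of $j$ in the phase, every repair of $j$ ends an interval, begun at its previous renewal, on which $d_j\ge\delta/2$. So \eqref{eq:chain} gives $k\le2n+C\Lambda\delta^{-2}\cV$. Insert this in \eqref{eq:V}. All expectations are finite because of the cut-off, and $C\Lambda^2\delta\le\frac12$. Therefore
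\[
\E\cV\le Cn\Lambda^2,\qquad\E k\le Cn\Lambda^3\delta^{-2},\qquad\E R\le Cn\mu\Lambda .
\]
The last bound, \eqref{eq:ER} and $T=n\Lambda^2$ prove the residual estimate.

The number of steps that change $\lambda$ is at most $T+\delta^{-2}(T+R/\mu)$. Each step forces at most $CD^2$ refreshes. An unforced refresh of a node ends an interval, begun at its previous refresh, on which the sum of $d_j^2$ over its subtree is at least $\delta^4/(4D^2)$. Each $j$ lies in at most $D+1$ subtrees. By \eqref{eq:chain}, there are at most $C\Lambda D^3\delta^{-4}\cV$ such refreshes. Each step, refresh or evaluation of an $r_i$ costs at most $(D\Lambda)^C$ operations.
\end{proof}

\begin{theorem}\label{T:tree}
Under Assumption \ref{H:tree}, Algorithm \ref{A:lesom} returns $c$ with $F(c)\le\min F+\varepsilon$. Its expected number of operations is at most $Cn(D\log\Theta)^C$.
\end{theorem}
\begin{proof}
Choose $C_1$ so that the budget is at least ten times the bound of Proposition \ref{p:count}, including the cost of saving the state and of computing $\norm r$. Then choose $C_0$ so large that the budget is below $2^\Lambda$. By Markov's inequality, each of the two tests fails with probability at most $\frac1{10}$. Each value of $\mu$ thus needs $O(1)$ attempts in expectation.

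After a successful phase all anchors have product $\mu$, all drifts are at most $\delta+2\delta^2$, and $\norm r^2\le n\mu$. So \eqref{eq:start}, which holds initially, passes to the next phase. Moreover, \eqref{eq:gap} gives $F(c)-\min F\le2n\mu$. At most $C\Lambda\delta^{-2}$ values of $\mu$ are used.
\end{proof}

\section{Multilevel properties of the adjoint equation}\label{s:multi}

We return to \eqref{eq:P}. From now on $\Theta$ is a large constant multiple of $N(1+\sigma)/\varepsilon$, and $\Lambda=\lceil\log_2\Theta\rceil$. The adjoint operator $B=\cL^\top$ is
\[
(Bv)_k=\sigma(v_k-v_{k+1})+L_kv_k,\qquad v_{n_t+1}=0 .
\]
Its time difference has a positive semidefinite symmetric part. Writing $|v|_0^2=\sum_kv_k^\top L_0v_k$, we get $v^\top Bv\ge|v|_0^2/K$ and $\norm{B^{-1}}\le K^2n_x^2$. Also $\norm B\le C(1+\sigma)$.

Choose $t_0=1/(C(1+\sigma))$ with $t_0\max\{1,\sigma,\norm B\}\le1$. Let $t_j=2^jt_0$, and let $J\le C\Lambda$ be the first positive index with $t_J\ge K^2n_x^2$. Put $R_j=(I+t_jB)^{-1}$. If $v=R_jf$, expanding $\norm f^2=\norm{v+t_jBv}^2$ gives
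\begin{equation}\label{eq:res}
\norm v\le\norm f,\qquad t_j\norm{Bv}\le\norm f,\qquad t_j|v|_0^2\le K\norm f^2 .
\end{equation}
Let $H_j$ and $H_j'$ be the smallest numbers in $\{1,2,4,\dots\}$ with $H_j^2\ge t_j$ and $H_j'\ge\sigma t_j$. The \emph{$j$--distance} of two space--time unknowns is $\max\{|\Delta\pi|_\infty/H_j,\ |\Delta k|/H'_j\}$.

Let $\eta$ be a negative power of two, of order $1/\Lambda$ with a sufficiently small constant. Put $\ell_j=\min\{n_x,\max\{1,\eta H_j\}\}$ and $\ell_j'=\max\{1,\eta^2H'_j\}$. Split the time steps into intervals of length $\ell_j'$, the last one possibly shorter. Let $\mathcal Y_j$ consist of the products of members of $\mathcal X_{\ell_j}$ with the normalized indicators of these intervals. Let $\Pi_j$ be the orthogonal projector onto its span. Since $H_j\le Cn_x$,
\begin{equation}\label{eq:card}
|\mathcal Y_j|\le\Lambda^CNH_j^{-d},
\end{equation}
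and a set of $j$--diameter $C\Lambda$ meets the supports of at most $\Lambda^C$ members of $\mathcal Y_j$.

\begin{lemma}\label{l:approx}
We have $\norm{(I-\Pi_j)R_j}\le C\eta$.
\end{lemma}
\begin{proof}
Let $v=R_jf$. The projector $\Pi_j$ is the product of commuting projectors in space and time, so we bound the two errors separately. The spatial error vanishes if $\ell_j=1$. Otherwise $\ell_j\le2\eta\sqrt{t_j}$, and the error is at most $C\ell_j|v|_0\le C\eta\norm f$.

The temporal error vanishes if $\ell'_j=1$. Otherwise $\ell_j'\le2\eta^2\sigma t_j$. For $1\le s<\ell_j'$ and $k+s\le n_t$, let $w_k=v_k-v_{k+s}$. Then
\[
\sigma w_k=\sum_{m=k}^{k+s-1}\bigl((Bv)_m-L_mv_m\bigr).
\]
Multiply by $w_k$, sum over $k$, and use $L_m\preceq KL_0$ and \eqref{eq:res}:
\[
\sum_k\norm{w_k}^2\le\frac{2s}\sigma\bigl(\norm{Bv}\norm v+K|v|_0^2\bigr)\le C\eta^2\norm f^2 .
\]
On an interval of $q$ time steps, the squared deviation from the mean is $q^{-1}\sum_{k<k'}\norm{v_k-v_{k'}}^2$. Hence the squared temporal error is at most $2\max_s\sum_k\norm{w_k}^2$.
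\end{proof}

\begin{lemma}\label{l:local}
In $N\Lambda^C$ expected operations one can compute, for all $1\le j\le J$ and $\chi\in\mathcal Y_j$, a vector $\xi$ supported within $j$--distance $C\Lambda$ of $\operatorname{supp}\chi$ such that
\begin{equation}\label{eq:xi}
\norm{(I+t_jB)\xi-t_j\chi}\le t_j\Theta^{-2}.
\end{equation}
\end{lemma}
\begin{proof}
We use the exponential weights of Combes and Thomas \cite{ct}. Let $\omega$ be $\kappa$ times the $j$--distance to $\operatorname{supp}\chi$, with $\kappa\le1$. Conjugation by $e^\omega$ multiplies $B_{ii'}$ by $e^{\omega_i-\omega_{i'}}$. The $L_k$ are symmetric, so in the quadratic form their entries are multiplied by $\cosh(\omega_i-\omega_{i'})$. Consequently, for a small constant $\kappa$,
\[
v^\top e^\omega Be^{-\omega}v\ge-C\kappa\bigl(H_j^{-2}+\sigma/H_j'\bigr)\norm v^2\ge-\frac{\norm v^2}{2t_j}.
\]
Let $U$ be the set of unknowns within $j$--distance $C'\Lambda$ of $\operatorname{supp}\chi$. Let $\xi$ vanish outside $U$ and solve $(I+t_jB)\xi=t_j\chi$ on $U$. Testing with $e^{2\omega}\xi$ gives $\norm{e^\omega\xi}\le2t_j$. The residual outside $U$ involves only entries of $\xi$ at distance at least $C'\Lambda-K$. Its norm is thus at most $2t_j^2\norm Be^{-\kappa(C'\Lambda-K)}$, which is below $t_j\Theta^{-2}/2$ for large $C'$.

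It suffices to solve the local system up to a residual $t_j\Theta^{-2}/2$. Marching backward in time, this requires systems with principal submatrices of $(1+\sigma t_j)I+t_jL_k$, to relative accuracy $\Theta^{-C}$. Replacing $L_k$ by $L_0$ gives a preconditioner with condition number at most $K^2$, which is diagonally dominant after scaling by $E$. By Spielman and Teng \cite{st}, a positive definite, symmetric diagonally dominant system with $m\ge2$ nonzeros can be solved to relative energy error $\varepsilon'$ in expected time $O(m\log^Cm\,\log(1/\varepsilon'))$. Preconditioned Richardson iteration therefore costs $|U|\Lambda^C$. On each level, an unknown belongs to at most $\Lambda^C$ sets $U$.
\end{proof}

Let $\mathcal F_j$ be the family of these vectors, and let $\mathcal F_0$ consist of the canonical vectors multiplied by $t_0$. By \eqref{eq:res} and \eqref{eq:xi}, we have $\norm{B(\xi-t_jR_j\chi)}\le\Theta^{-2}$ for $j\ge1$, and
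\begin{equation}\label{eq:xinorm}
\norm\xi\le2t_j,\qquad\norm{B\xi}\le2\qquad(\xi\in\mathcal F_j,\ 0\le j\le J).
\end{equation}

\begin{proposition}\label{p:frame}
Every vector $v$ has an expansion $v=\sum_{j=0}^J\sum_{\xi\in\mathcal F_j}c_\xi\,\xi$ with $\sum c_\xi^2\le C\Lambda\norm{Bv}^2$.
\end{proposition}
\begin{proof}
We have $R_{j+1}=R_jU_j$, where $U_j=I-t_jBR_{j+1}=\frac12(I+R_{j+1})$ is a contraction. Telescoping gives $v=f_0+\sum_{j=1}^JR_j^2f_j$, with
\[
f_0=(I-R_1^2)v=t_1(I+R_1)R_1Bv,\qquad f_j=(I-U_j^2)v=t_j(I+U_j)R_{j+1}Bv
\]
for $0<j<J$, and $f_J=v$. Thus $\norm{f_j}\le4t_j\norm{Bv}$ for all $j$.

Expand $f_0$ exactly in $\mathcal F_0$. For $j\ge1$, give the vector $\xi$ associated with $\chi$ the coefficient $\chi^\top R_jf_j/t_j$. The sum of the squared coefficients is at most $C\Lambda\norm{Bv}^2$. By Lemma \ref{l:approx}, the resulting vector $\tilde v$ satisfies
\[
\norm{B(v-\tilde v)}\le\sum_{j=1}^J\norm{BR_j(I-\Pi_j)R_jf_j}+\Theta^{-2}\sum|c_\xi|
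\le C\Lambda\bigl(\eta+\Theta^{-2}\sqrt N\bigr)\norm{Bv}\le\tfrac12\norm{Bv}.
\]
Repeat the construction for $v-\tilde v$ and sum the geometric series.
\end{proof}

The supports of the vectors $\xi$ overlap and do not form a tree. We separate them with nested partitions of unity.

\begin{lemma}\label{l:pu}
Let $m$ be a power of two and $q=2+\log_2m$. For $H=m,m/2,\dots,1$ there are partitions of unity $\mathcal P_H$ on $[0,m]$, with $\mathcal P_m=\{1\}$, such that:
\begin{enumerate}[(i)]
\item each member is nonnegative, continuous and piecewise linear on the mesh $H\mathbb Z$, and the nodes where it is positive form a run of length at most $q$;
\item at most $1+\log_2(m/H)$ members are nonzero on any cell;
\item $\mathcal P_{H/2}$ arises by splitting each member of $\mathcal P_H$ into at most three summands.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\mathcal P_H$ is given. The sets $\{\theta>0\}$ are intervals, and fewer than $q$ of them contain any point. Color them greedily from left to right with $0,\dots,q-1$, so that intersecting intervals have different colors. A function of color $\gamma$ is positive at a run of at most $2q+1$ nodes $iH/2$. Group these nodes by $\lfloor(i-\gamma)/q\rfloor$, and let each summand retain the nodal values of one group. This gives (i) and (iii). Two summands are nonzero on the cell between nodes $i-1$ and $i$ only if $i\equiv\gamma\pmod q$. On a given cell this happens for at most one member of $\mathcal P_H$, which proves (ii).
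\end{proof}

\begin{proposition}\label{p:lift}
In $N\Lambda^C$ expected operations one can construct a set of \emph{copies} $l$, each with a space--time unknown $i(l)$, a weight $w_l>0$ and a vector $T_l$ with entries of modulus at most $\Theta^C$, such that the following hold. Write $(Mc)_i=\sum_{i(l)=i}w_lT_l^\top c$.
\begin{enumerate}[(i)]
\item $\sum_{i(l)=i}w_l=1$ for each $i$.
\item For every $v$ there is $c$ with $\norm c\le\norm{Bv}$ and $T_l^\top c=v_{i(l)}$ for all $l$.
\item Let $Z=BM$, and let each copy carry two terms whose vectors are multiples of $T_l$. Then Assumption \ref{H:tree} holds with $n\le N\Lambda^C$ and $D\le\Lambda^C$.
\end{enumerate}
\end{proposition}
\begin{proof}
Use Lemma \ref{l:pu} in each coordinate, rounding $n_t$ up to a power of two and setting $\mathcal P_H=\{1\}$ for $H>m$. Level $j$ consists of the tensor products $\theta$ with mesh $H_j$ in space and $H_j'$ in time. From one level to the next, each mesh size stays fixed or doubles. Above level $J$, keep doubling until the single function $1$ remains. The functions form a tree of depth $C\Lambda$ and bounded degree, in which each function above level $0$ is the sum of its children.

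To $\theta$ of level $j\le J$, assign one variable $c_{\theta,\xi}$ for each $\xi\in\mathcal F_j$ with $\theta\xi\ne0$. The supports have $j$--diameter at most $C\Lambda$. So each $\theta$ has at most $\Lambda^C$ variables and, by Lemma \ref{l:pu}(ii), so has each $\xi$. Replace each $\theta$ by a chain of its variables, using a dummy variable if it has none.

A copy is a pair $l=(\theta_0,i)$ with $\theta_0$ of level $0$ and $w_l:=\theta_0(i)>0$. Its terms are attached below $\theta_0$. With a factor $S$ to be chosen, define
\[
T_l^\top c=S\sum_{\theta}\sum_\xi c_{\theta,\xi}\,\xi_i,
\]
where $\theta$ runs over $\theta_0$ and its ancestors. Then (i) holds.

For (ii), take the expansion of Proposition \ref{p:frame} and put $c_{\theta,\xi}=c_\xi/S$. Every ancestor of $\theta_0$ is positive at $i$, so it has a variable for each $\xi$ of its level with $\xi_i\ne0$. Hence $T_l^\top c=v_i$. Also $\norm c^2\le S^{-2}\Lambda^C\norm{Bv}^2$, so a fixed power $S$ of $\Lambda$ suffices.

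For (iii), the depth, degree and size of the tree are as claimed. Each $\theta$ is the sum of its descendants of level $0$, and therefore
\[
Mc=S\sum_{\theta,\xi}c_{\theta,\xi}\,\theta\xi .
\]
In particular, the rows of $M$ and $Z$ have at most $\Lambda^C$ nonzeros. It remains to bound the trace. A function $\theta$ of level $j$ takes values in $[0,1]$, so its slopes are at most $1/H_j$ in space and $1/H_j'$ in time. Its commutator with $B$ thus has norm at most $C(1/H_j+\sigma/H_j')$. By \eqref{eq:xinorm},
\begin{equation}\label{eq:loss}
\norm{B(\theta\xi)}\le2+Ct_j\bigl(1/H_j+\sigma/H'_j\bigr)\le CH_j .
\end{equation}
Using \eqref{eq:card} and $d\ge2$, we conclude that
\[
\operatorname{tr}(Z^\top Z)=S^2\sum_{\theta,\xi}\norm{B(\theta\xi)}^2\le\Lambda^C\sum_{j=0}^JNH_j^{2-d}\le N\Lambda^C.\qedhere
\]
\end{proof}

\begin{remark}
Roughness enters through the factor $H_j$ in \eqref{eq:loss}. If the edge coefficients alternate between $1$ and $2$, then $L_k$ maps a ramp of slope $1/H$ to a vector with entries of size $1/H$, however smooth the ramp is. Stability would require $1/H^2$. On the coarsest level the bound \eqref{eq:loss} is of order $n_x$, so the lifted problem can be badly conditioned. The trace stays small because coarse levels have few variables.
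\end{remark}

\section{The control algorithm and its complexity}\label{s:control}

If $y_d=0$, then $\bar u=0$. Otherwise we rescale so that $\norm{y_d}=1$. From $\varphi(\bar u)\le\varphi(0)=\frac12$ we get
\[
|\bar u_i|\le C(1+\sigma),\qquad\alpha_i\bar u_i^2\le1,\qquad\beta_i|\bar u_i|\le1 .
\]
We shrink $[u_i^a,u_i^b]$ until these inequalities hold throughout it. This does not change $\bar u$.

Let $\psi_i$ be the cost of $u_i$ plus the indicator function of this interval. Its conjugate is
\begin{equation}\label{eq:g}
g_i(t)=\sum_{v=u^a_i,\,u^b_i}\ \max_{0\le\zeta\le1}\Bigl\{(vt-\beta_i|v|)\zeta-\frac{\alpha_iv^2}2\zeta^2\Bigr\},
\end{equation}
because at most one of the two maxima is nonzero. As in \cite{ck}, we pass to the dual problem for the adjoint state,
\[
\min_p\ \Phi(p):=\frac12\norm{Bp-y_d}^2+\sum_ig_i(p_i).
\]
Let $\bar p$ be its solution and $u=\cL(y_d-B\bar p)$. Then $u_i\in\partial g_i(\bar p_i)$, that is, $\bar p_i\in\partial\psi_i(u_i)$. The gradient of the tracking term of \eqref{eq:P} at $u$ is $-\bar p$. Hence $u=\bar u$.

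At an iterate $p$, we distribute each $g_i$ over the copies of $i$ and keep the quadratic part exact:
\begin{equation}\label{eq:model}
F_p(c)=\frac12\norm c^2+\frac12\norm{B(p+Mc)-y_d}^2+\sum_lw_l\,g_{i(l)}\bigl(p_{i(l)}+T_l^\top c\bigr).
\end{equation}
Up to an additive constant this has the form \eqref{eq:T}, with $Z=BM$. In Algorithm \ref{A:control}, $C_2$ is a sufficiently large integer constant.

\begin{algorithm}[ht]
\caption{({\bf LESOM}) for sparse optimal control}\label{A:control}
\begin{algorithmic}[1]
\State Build the tree of Proposition \ref{p:lift}. Set $p=0$ and $\varepsilon_1=\Theta^{-C_2}$.
\For{$3C_2\Lambda$ iterations}
\State Compute $c$ with $F_p(c)\le\min F_p+\varepsilon_1^3$ by Algorithm \ref{A:lesom}.
\State $p\gets p+Mc$.
\EndFor
\State Compute $\tilde u=\cL(y_d-Bp)$ and return $u_i=\operatorname{sign}(\tilde u_i)\max\{|\tilde u_i|-\varepsilon_1,0\}$.
\end{algorithmic}
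\end{algorithm}

\begin{theorem}\label{T:main}
Let $d\ge2$ and $0<\varepsilon<1$, and let Assumption \ref{H:pde} hold. Algorithm \ref{A:control} returns a control $u$ with
\[
\norm{u-\bar u}\le\varepsilon\norm{y_d},\qquad\varphi(u)\le\varphi(\bar u)+\varepsilon\norm{y_d}^2 .
\]
Each $u_i$ lies between $0$ and $\bar u_i$, so $u$ is feasible and vanishes wherever $\bar u$ does. The expected number of operations is at most
\[
C\,N\log^C\!\bigl(2N(1+\sigma)/\varepsilon\bigr),
\]
where $C$ depends only on $d$ and $K$, and not on $\alpha$, $\beta$, $u^a$, $u^b$ or $y_d$.
\end{theorem}
\begin{proof}
By Jensen's inequality and Proposition \ref{p:lift}(i), $\Phi(p+Mc)\le F_p(c)$ for all $c$. Let $\hat c$ be given by Proposition \ref{p:lift}(ii) for $v=(\bar p-p)/2$. All copies of an unknown then have the same value, and $M\hat c=v$. Strong convexity of the quadratic part yields
\[
F_p(\hat c)\le\Phi\Bigl(\frac{p+\bar p}2\Bigr)+\frac18\norm{B(\bar p-p)}^2\le\frac12\Phi(p)+\frac12\Phi(\bar p).
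\]
Each iteration thus halves the gap $\Phi(p)-\Phi(\bar p)$, up to an additive $\varepsilon_1^3$. Since $\Phi\ge0$ and $\Phi(0)=\frac12$, all iterates satisfy $\Phi(p)\le1$, and the final gap is at most $3\varepsilon_1^3$.

The gap dominates $\frac12\norm{B(p-\bar p)}^2$. So, for large $C_2$,
\[
\norm{\tilde u-\bar u}\le\norm\cL\,(6\varepsilon_1^3)^{1/2}\le\varepsilon_1 .
\]
After thresholding, $u_i$ lies between $0$ and $\bar u_i$, and $|u_i-\bar u_i|\le2\varepsilon_1$. In particular $\psi_i(u_i)\le\psi_i(\bar u_i)$. Both error bounds follow for large $C_2$, because $\norm{\cL^{-1}}\le K^2n_x^2$ and $\norm{\cL^{-1}\bar u-y_d}\le1$.

From $\Phi(p)\le1$ we get $\norm p\le\Theta^C$. By \eqref{eq:g} and the shrunken bounds, all data of \eqref{eq:model} have modulus at most $\Theta^C$, whatever $\alpha$ and $\beta$ are. By Proposition \ref{p:lift}(iii) and Theorem \ref{T:tree}, each iteration takes $N\Lambda^C$ expected operations. So does the construction of the tree.
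\end{proof}

\begin{remark}
Take $\beta=0$, $\alpha_i=\Gamma_{ii}$ and $y_d=Br$, and let each interval $[u_i^a,u^b_i]$ be $\{0\}$ or $\reals$. Then \eqref{eq:P} is the linear system $(B^{-1}\cL^{-1}+\Gamma)u=r$, reduced to an arbitrary inactive set. Theorem \ref{T:main} therefore also solves the enriched systems of \cite{dlm} with the exact Hessian, and the semismooth Newton systems of \cite{stadler}, in nearly linear time. The cost is uniform over all diagonal $\Gamma\succeq0$.
\end{remark}

\section{Conclusions}

Sparse optimal control of elliptic and parabolic equations costs, up to logarithmic factors, no more than a pass over the mesh. This holds for all values of the cost parameters, on arbitrary domains, and for coefficients with no regularity in space or time. The proof rests on a general fact: a second-order method that is fast on trees remains fast when an arbitrary sparse quadratic term of nearly linear trace is added.

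The result concerns the discrete problem in exact arithmetic. It assumes observation on the whole domain, quasi-uniform meshes and a bounded ellipticity ratio. The power of the logarithm is large and has not been optimized, and we make no claim about practical performance. Partial observation and unbounded contrast are not covered by our argument.

\end{document}
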